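# When Does Attention Denoise? A Sharp Connectivity Threshold for Deep Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation over neighbors suppresses noise in node features. For a linear graph convolution on $n$ nodes, the fraction of noise variance that survives is at most $\tau/n$, where $\tau$ is the high-order graph connectivity factor. We determine when this effect persists in deep attention networks, whose aggregation weights depend on the noise. The answer changes with the strength $\beta$ of the attention scores. For every fixed $\beta>1$, the worst-case residual variance on graphs with spectral gap $\gamma$ and $\tau\le\sqrt n$ is $n^{-\Theta(\gamma)}$ for small $\gamma$. Denoising is therefore guaranteed if and only if $\gamma\log n\to\infty$. Below this threshold there are sparse, nearly regular graphs with $\tau=O(1)$ on which the network smooths all nodes to a common *random* value of constant variance. For $\beta<1/12$ no spectral gap is needed: at every node of every graph, and at every depth, Gaussian noise is reduced at rate $(\tau/n)^{1-12\beta}$. A loss linear in $\beta$ in this exponent is unavoidable.

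## 1 Introduction

A graph neural network (GNN) combines the features of many nodes, so independent errors in those features should cancel. Liu et al. (2022) call this *implicit denoising* and measure it by the random fluctuation left in the aggregated features. For a linear filter, they show that the fluctuation is governed by $\tau/n$, the largest squared Euclidean norm of a row of the filter. They identify graph size, connectivity and architecture as the factors that matter.

Their analysis needs the filter to be independent of the noise. This fails for graph attention (Veličković et al., 2018), and also for the feature-dependent convolution that Liu et al. go on to propose. In such models the noise changes the weights, the weights change the next features, and the loop repeats at every layer. Multiplying layerwise Lipschitz constants gives bounds that grow exponentially with depth, although depth is what makes $\tau/n$ small. This leaves a basic question:

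> *When does a deep GNN remove noise if its aggregation weights are computed from that noise?*

We study this question for softmax attention with arbitrary graphs, clean features and depth, and with nonexpansive activations.

- **Connectivity and size together suffice.** At any attention strength, the residual variance is at most $C(\tau/n)^{c\gamma}$, where $\gamma$ is the spectral gap (Theorem 1).
- **This is sharp.** For every strength $\beta>1$, we construct graphs attaining this bound up to the constant in the exponent (Theorem 2). The threshold for denoising is $\gamma\asymp1/\log n$, a condition with no counterpart in the linear theory.
- **Weak attention needs no spectral gap.** For $\beta<1/12$ the linear criterion $\tau/n\to0$ suffices, and the optimal exponent is $1-\Theta(\beta)$ (Theorem 3).

The threshold comes from a race between two processes. Strong attention amplifies a fluctuation of size $n^{-1/2}$ to constant size in order $\log n$ layers. It can do so only while features still differ across the graph, and smoothing removes those differences in order $1/\gamma$ layers.

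**Notations.** Let $\mathcal G$ be an undirected graph on $n$ nodes. Its adjacency and degree matrices, with a self-loop at each node, are $\tilde A$ and $\tilde D$. Put
$$Q=\tilde D^{-1}\tilde A,\qquad P=\tfrac12(I+Q),\qquad \pi_i=\tilde D_{ii}/\operatorname{tr}\tilde D.$$
The spectral gap is $\gamma(\mathcal G)=1-\lambda_2(Q)$. We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball of $\mathbb R^d$. For a random vector, $\operatorname{Var}(h)=\mathbb E|h-\mathbb Eh|^2$.

## 2 A Framework for Feature-Dependent Aggregation

**The network.** The observed features are $X^*+\eta\in\mathbb R^{n\times d}$, where $X^*$ is deterministic and $\eta$ is noise. The input $h_i^0$ is the projection of $X_i^*+\eta_i$ onto $B$. Layer $t$ is an attention layer with a residual connection:
$$
h_i^{t+1}=\phi_t\Big(\frac12h_i^t+\frac12\sum_jw^t_{ij}h_j^t\Big),\qquad
w^t_{ij}=\frac{Q_{ij}\,e^{s_t(h_i^t,h_j^t)}}{\sum_lQ_{il}\,e^{s_t(h_i^t,h_l^t)}}. \tag{1}
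$$
The scores $s_t$ and maps $\phi_t$ are deterministic and may vary between layers. A *plain* layer has $s_t=0$ and $\phi_t=\mathrm{id}$, so it multiplies the features by $P$.

**Definition 1 (Connectivity factor and residual noise).** For depth $S$, let
$$
\tau=n\max_i\sum_j\big[(P^S)_{ij}\big]^2,\qquad \mathcal R_S=\sum_i\pi_i\operatorname{Var}(h_i^S).
$$
Thus $\tau\in[1,n]$ is the factor of Liu et al. (2022) for the filter $P^S$. It depends only on the graph and the depth.

**Remark 1.** As in that work, denoising here means that the random part of the output disappears. The mean output of a nonlinear network need not equal its output on clean features. Still, $\mathcal R_S$ controls what a trained readout sees. Let $\ell(W)^2=\sum_i\pi_i|Wh_i^S-Y_i|^2$, and define $\ell'$ using a fresh noise sample. The triangle inequality gives $\mathbb E\sup_{\|W\|\le1}|\ell(W)-\ell'(W)|^2\le2\mathcal R_S$.

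## 3 Main Theory

We use three assumptions throughout.

**Assumption 1.** The entries of $\eta$ are independent.

**Assumption 2.** Each $\phi_t$ is 1-Lipschitz and $\phi_t(0)=0$.

This allows ReLU or tanh composed with a weight matrix of spectral norm at most one.

**Assumption 3 (Strength $\beta$).** Each $s_t$ is $C^2$. On $B\times B$, the quantities $|\nabla_2s_t|$, $\|\nabla_2^2s_t\|$ and $\|\nabla_1\nabla_2s_t\|$ are at most $\beta$. Subscripts indicate the argument being differentiated.

The dot-product score $x^\top Wy$ has strength $\|W\|$. Every fixed smooth score has some finite strength.

**Theorem 1.** For every $\beta$ there are $c,C>0$, depending only on $\beta$, such that for every graph and every depth,
$$
\mathcal R_S\le C\,(\tau/n)^{c\,\gamma(\mathcal G)}.
$$

The proof is in Appendix B. The next theorem shows that the spectral gap belongs in the exponent.

**Theorem 2.** For every $\beta>1$ there are positive constants $c,C,\gamma_0,\sigma_0$ with the following property. For all sufficiently large $N$, uniformly over $0<\gamma\le\gamma_0$, there exist

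- an unweighted graph with $n\in[N/2,N]$ nodes and $\gamma(\mathcal G)\ge\gamma$, whose degrees are at most $C\min\{1/\gamma,\log n\}$ and differ by a factor of at most 3;
- scalar clean features; and
- a network of depth $S_0\le C\log n$, with $\phi_t=\mathrm{id}$ and each score equal to $0$ or $\beta xy$,

such that the following hold for noise uniform on $[-\sigma,\sigma]$, for any $\sigma\in[1/N,\sigma_0]$.

**(a)** At depth $S_0$ we have $\tau\le\sqrt n$ and $\mathcal R_{S_0}\ge c\,n^{-C\gamma}$.

**(b)** If $\gamma\le c/\log N$, continue the network with plain layers. Then $\tau\le C$ and $\mathcal R_S\ge c$ at every depth $S\ge S_0$.

The proof is in Appendix C. To combine the theorems, let $\mathcal R^*(N,\gamma)$ be the supremum of $\mathcal R_S$ over all instances of strength $\beta$ with $N/2\le n\le N$, $\gamma(\mathcal G)\ge\gamma$ and $\tau\le\sqrt n$.

**Corollary 1 (Connectivity threshold).** Fix $\beta>1$. For large $N$ and $0<\gamma\le\gamma_0$,
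$$
c\,N^{-C\gamma}\le\mathcal R^*(N,\gamma)\le C\,N^{-c\gamma}.
$$
In particular, $\mathcal R^*(N,\gamma_N)\to0$ if and only if $\gamma_N\log N\to\infty$.

**Remark 2 (Smoothing does not imply denoising).** In Theorem 2(b), $\tau$ is within a constant of its smallest possible value. Plain layers alone would leave variance $O(\sigma^2/n)$. With one block of attention layers inserted, all nodes still converge to a common value, but that value has constant variance. This holds even for $\sigma=1/N$.

**Case Study: A Small Bridge Between Two Communities.** The graph behind Theorem 2(b) has two large communities with clean features $a$ and $-a$, a third community with feature $0$, and a bridge containing a fraction of order $1/\log n$ of the nodes. If we ignore the third community, the bridge value evolves approximately by
$$
z\longmapsto\tfrac12z+\tfrac a2\tanh(\beta az).
$$
When $\beta a^2>1$, zero is unstable. The bridge amplifies whatever noise remains and commits to a sign before the communities have mixed. It then passes that sign to the third community, which shifts the average of the whole graph. For part (a), we attach a chain of geometrically growing communities behind each of the first two. The chains preserve the contrast at the bridge despite a larger spectral gap.

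## 4 Weak Attention Denoises on Every Graph

For small $\beta$ the instability above cannot occur, however the graph is arranged. The influence of each input on each output is then controlled by the plain random walk, with a constant independent of depth.

**Lemma 1.** Let $0<\beta<1/12$ and $p=1/(1-12\beta)$. For every graph, depth $S$, node $i$ and inputs $x,x'\in B^n$,
$$
|h_i^S(x)-h_i^S(x')|\le2\Big(\sum_j(P^S)_{ij}|x_j-x_j'|^p\Big)^{1/p}.
$$

**Theorem 3.** **(a)** Let $0<\beta<1/12$, and let the noise entries be $N(0,\sigma^2)$ or uniform on $[-\sigma,\sigma]$. For every graph, depth and node,
$$
\operatorname{Var}(h_i^S)\le4d\sigma^2(\tau/n)^{1-12\beta}.
$$
For $\beta<1/24$ and arbitrary independent entries of variance at most $\sigma^2$, the same bound holds with exponent $1-24\beta$.

**(b)** Let $\beta>0$ and $d=1$, and use the score $\beta xy$ and $\phi_t=\mathrm{id}$ in every layer. If $\operatorname{Var}(h_i^S)\le C\sigma^2(\tau/n)^\theta$ holds for all graphs, nodes, depths, clean features and Gaussian noise levels, then $\theta\le1-\log_2(1+\beta)$.

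The proofs are in Appendix D.

## 5 Related Work

**Denoising by fixed filters.** NT and Maehara (2019), Liu et al. (2022), Keriven (2022) and Chen et al. (2024) analyze noise reduction by linear graph convolutions. The corresponding question for linear opinion dynamics is the wisdom of crowds (Golub and Jackson, 2010; Bullo et al., 2020). In these works the averaging weights do not depend on the noise.

**Attention under noise.** Fountoulakis et al. (2023) study one attention layer on contextual stochastic block models. Ma et al. (2025) show in that model that attention can be worse than convolution when feature noise dominates, and they design a multilayer network for it. Laha et al. (2026) treat regression on contaminated geometric graphs. These results concern specific random graph models. Our upper bounds hold for all graphs and depths, and we know of no earlier version of the $1/\log n$ threshold.

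**Smoothing and stability.** Wu et al. (2023) prove that attention networks oversmooth exponentially fast. That result does not address whether the common limit is concentrated. Kim et al. (2021) and Castin et al. (2024) bound the Lipschitz constant of an attention layer. Multiple attractors for softmax updates are familiar from Hopfield networks (Ramsauer et al., 2021). Our exponential potential and position-dependent norm are inspired by uniqueness arguments for harmonic maps with small image (Jäger and Kaul, 1979; Kendall, 1990). Appendix C uses the standard invariant-cone method from dynamical systems.

## 6 Conclusion

The factor $\tau$ governs implicit denoising for weak attention. For strong attention, the worst case is governed by the product of the spectral gap and the logarithm of the graph size. The transition between these regimes lies in $[1/12,1]$, and we have not located it exactly. Our results do not cover nonsmooth scores, such as unsmoothed LeakyReLU, or attention parameters fitted to the same noise sample.

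## A Estimates for One Layer

Fix a layer, a configuration $x\in B^n$ and a node $i$. Let $\mathbb E_w$ denote the average over neighbors $j$ with weights $w_{ij}$. Put
$$
\mu=\mathbb E_wx_j,\qquad\zeta_j=x_j-\mu,\qquad V=\mathbb E_w|\zeta_j|^2\le1,\qquad F_i(x)=\tfrac12(x_i+\mu).
$$

**Lemma A.1.** For neighbors $j$ we have $e^{-2\beta}\le w_{ij}/Q_{ij}\le e^{2\beta}$. Moreover,
$$
\mathbb E_w\log(w_{ij}/Q_{ij})\le\tfrac12\beta^2e^{2\beta}V, \tag{2}
$$
$$
DF_i(x)\delta=\tfrac12(I+M)\delta_i+\tfrac12\mathbb E_w\big[(I+\zeta_jb_j^\top)\delta_j\big], \tag{3}
$$
where $b_j=\nabla_2s(x_i,x_j)$ and $M=\mathbb E_w[\zeta_j\nabla_1s(x_i,x_j)^\top]$ satisfies $\|M\|\le\beta V$. Finally,
$$
|F_i(x)-F_i(x')|\le e^{4\beta}\sum_jP_{ij}|x_j-x'_j|. \tag{4}
$$

*Proof.* The numbers $s_j=s(x_i,x_j)$ differ by at most $2\beta$, which gives the ratio bound. Also $|s_j-s(x_i,\mu)|\le\beta|\zeta_j|$, so their variance under $w$ is at most $\beta^2V$. The left side of (2) equals $\log\mathbb E_we^{-(s_j-\mathbb E_ws_j)}$, and Taylor's formula gives (2).

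Differentiating the softmax gives (3). Since $\mathbb E_w\zeta_j=0$, we may subtract $\nabla_1s(x_i,\mu)$ in the definition of $M$, which gives $\|M\|\le\beta V$. Hence
$$|DF_i\delta|\le\tfrac12(1+\beta)|\delta_i|+\tfrac12e^{2\beta}(1+2\beta)\sum_jQ_{ij}|\delta_j|.$$
Integrating along a segment gives (4). ∎

## B Proof of Theorem 1

Let $\lambda=1+\frac12\beta^2e^{2\beta}$ and $\Gamma=e^{4\lambda}$. For $v\in B$ define $f_v(x)=e^{\lambda|x-v|^2}-1$. On $B$,
$$|x-v|^2\le f_v(x)\le\Gamma|x-v|^2.$$
Write $\bar x=\sum_i\pi_ix_i$ and $D(x)=\sum_i\pi_i|x_i-\bar x|^2$.

**Step 1: a monotone potential.** By Jensen's inequality and (2),
$$
\sum_jQ_{ij}e^{\lambda|x_j-v|^2}
\ge\exp\Big(\lambda|\mu-v|^2+\lambda V-\mathbb E_w\log\frac{w_{ij}}{Q_{ij}}\Big)
\ge e^{\lambda|\mu-v|^2}+V.
$$
The function $f_v(x)-|x-v|^2$ is convex, so
$$f_v(F_i)\le\tfrac12f_v(x_i)+\tfrac12f_v(\mu)-\tfrac14|x_i-\mu|^2.$$
Since $V+|x_i-\mu|^2=\mathbb E_w|x_j-x_i|^2$, these inequalities give
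$$
f_v(F_i)\le\sum_jP_{ij}f_v(x_j)-\tfrac14e^{-2\beta}\sum_jQ_{ij}|x_i-x_j|^2.
$$
Average over $\pi$. We have $\sum_{i,j}\pi_iQ_{ij}|x_i-x_j|^2\ge2\gamma(\mathcal G)D(x)$ and $f_{\phi_t(v)}(\phi_t(y))\le f_v(y)$. Therefore
$$
\sum_i\pi_if_{\phi_t(v)}(h_i^{t+1})\le\sum_i\pi_if_v(h_i^t)-\tfrac12e^{-2\beta}\gamma(\mathcal G)D(h^t). \tag{5}
$$
The quantity $\min_v\sum_i\pi_if_v(h_i^t)$ lies between $D(h^t)$ and $\Gamma D(h^t)$. By (5), it shrinks at each layer by a factor $1-c_1\gamma(\mathcal G)$, where $c_1=e^{-2\beta}/(2\Gamma)$. Thus, for every input,
$$
D(h^t)\le\Gamma e^{-c_1\gamma(\mathcal G)t}. \tag{6}
$$

**Step 2: concentration at an early layer.** Put $\rho=\tau/n$. Since $\pi=\pi P^S$, we have $\sum_j\pi_j^2\le\rho$. Since $(P^S)_{ii}\ge2^{-S}$, we have $\rho\ge4^{-S}$.

Let $L=2e^{4\beta}$. By (4), changing input $j$ changes $\bar h^t$ by at most $2L^t\pi_j$. The Efron–Stein inequality gives $\operatorname{Var}(\bar h^t)\le2L^{2t}\rho$.

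**Step 3: all later layers.** Take
$$t=\Big\lfloor\frac{\log(1/\rho)}{4\log L}\Big\rfloor\le S,\qquad v=\mathbb E\bar h^t,\qquad v'=\phi_{S-1}\circ\dots\circ\phi_t(v).$$
Iterating (5) gives
$$
\sum_i\pi_i|h_i^S-v'|^2\le\sum_i\pi_if_v(h_i^t)\le\Gamma\big(D(h^t)+|\bar h^t-v|^2\big).
$$
The point $v'$ is deterministic. Taking expectations and using (6),
$$\mathcal R_S\le\Gamma^2e^{-c_1\gamma(\mathcal G)t}+2\Gamma\sqrt\rho.$$
Since $\gamma(\mathcal G)\le2$, the theorem follows. ∎

## C Proof of Theorem 2

### C.1 Parameters

Choose $a\in(0,1)$ and $\alpha\in\{1,\frac12,\frac13,\dots\}$ with $\beta a^2>1+\alpha$. Put $\sigma_0=1-a$, so that the input projection will never act. Choose $\nu\in(0,1)$ with
$$
\frac{2\beta a^2}{2+\alpha}>1+4\nu. \tag{7}
$$
The remaining constants depend only on $\beta$. They are chosen in this order:

1. $z_0>0$ small, then an integer $K$ large, then $\varepsilon>0$ small;
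2. $\Lambda=\lceil16e^{2\beta}/\varepsilon\rceil$, then an integer $C_1$ large;
3. a multiple $C_2$ of $2/\alpha$ with $C_2\ge8e^{2\beta}\Lambda(C_1+K+1)/\varepsilon$;
4. $r_0\ge1/\varepsilon$ large.

Let $T=\lceil4\log N/\log(1+\nu)\rceil$. The network consists of $C_1T$ plain layers followed by $(K+1)T$ layers with score $\beta xy$. Its depth is $S_0=(C_1+K+1)T$.

Let $r\in[r_0,C_2T]$ be a multiple of $2/\alpha$, to be specified in C.5. Put
$$\kappa=T/r\ge1/C_2,\qquad J=\lceil C_2\kappa\rceil.$$
For large $r_0$ and $N$ we have $\Lambda^J\le N^{1/4}$. All $o(1)$ terms below are uniform in $r$ and $\sigma$ as $N\to\infty$.

### C.2 The graph

The nodes are divided into a bridge class $Z$ and community classes $A_k$, $-J\le k\le J$, of sizes
$$
|Z|=m/r,\qquad|A_0|=\alpha m,\qquad|A_{\pm k}|=\Lambda^{k-1}m\quad(1\le k\le J).
$$
Here $m$ is the largest multiple of $r$ for which $n\le N$. Then $N/2\le n\le m\Lambda^J$, and every class has at least $\sqrt N$ nodes. Besides self-loops, the edges are as follows.

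- Each $A_k$ carries an $r$-regular graph whose nontrivial eigenvalues have absolute value at most $r/10$.
- Each node of $Z$ has $r$ neighbors in each of $A_1,A_{-1}$ and $\alpha r$ neighbors in $A_0$. These neighborhoods are disjoint.
- For $1\le k<J$, each node of $A_{\pm k}$ has $\Lambda$ neighbors in $A_{\pm(k+1)}$. These neighborhoods are also disjoint.
- A perfect matching joins $A_J$ to $A_{-J}$.

The graphs in the first item exist for large $r_0$. Indeed, a random $r$-regular graph on $n'$ nodes, with $3\le r=o(\sqrt{n'})$, has all nontrivial eigenvalues $O(\sqrt r)$ with high probability (Broder et al., 1998).

All degrees lie in $[r+2,3r+1]$. The clean feature is $a\operatorname{sign}(k)$ on $A_k$ and $0$ on $Z$.

The number of neighbors a node has in each class depends only on its own class. Hence every layer preserves vectors that are constant on classes. Their orthogonal complement in $L^2(\pi)$ consists of the vectors with zero sum on every class, and it is invariant under $Q$. For such a vector $y$,
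$$
|y^\top\tilde Ay|\le\big(1+r/10+\sqrt{3r}+\Lambda+1\big)|y|^2\le\tfrac12\,y^\top\tilde Dy. \tag{8}
$$
The terms bound the loops, the expanders, the disjoint stars centered in $Z$, and the remaining edges. So $P$ contracts this subspace by a factor $3/4$ in $L^2(\pi)$. We choose $C_1$ so that
$$
2\sqrt{3N}\,(3/4)^{C_1T}e^{4\beta(K+1)T}\le1/N. \tag{9}
$$

**Lemma C.1.** We have $\gamma(\mathcal G)\ge c_2/r$ for an absolute constant $c_2>0$. At every depth $S\ge S_0$, we have $\tau\le C\Lambda^J$.

*Proof.* By (8), it suffices for the gap to consider a class-constant function $f$. Use the spanning path of classes
$$A_0,\ Z,\ A_1,\dots,A_J,\ A_{-J},\dots,A_{-1},$$
rooted at $A_J$. Let $e_1,e_2,\dots$ be the links from a class $A$ to the root, and let $\Delta_ef$ be the increment across a link. Cauchy–Schwarz gives
$$(f_A-f_{A_J})^2\le\sum_l2^l(\Delta_{e_l}f)^2.$$
Multiply by $(3r+1)|A|$ and sum over classes. Community sizes decrease by the factor $\Lambda\ge16$ along each chain. So the total coefficient of $(\Delta_ef)^2$ is $O(r)$ times the number of graph edges in the link $e$. This proves the gap bound.

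Next, the walk $P$ stays in $Z$ with probability at most $3/4$ and enters it with probability at most $1/(2r)$. After $S\ge S_0$ steps it is in $Z$ with probability at most $(3/4)^S+2/r\le3/r$. Decompose the indicator of node $j$ into its class average and a remainder. By (8), (9) and $\min_i\pi_i\ge1/(3n)$,
$$(P^S)_{ij}\le\max\{1/(\alpha m),\,3/m\}+1/N\le C/m.$$
Therefore $\tau\le Cn/m\le C\Lambda^J$. ∎

### C.3 Reduction to class averages

Replace the noisy input by its average on each class, and call the resulting trajectory the *reduced trajectory*. By (4), (8) and (9), its output at depth $S_0$ is within $1/N$ of the true output at every node.

Write $z$ for its value on $Z$ and $y_k$ for its value on $A_k$. Its law is invariant under
$$
(z,y_k)\longmapsto(-z,-y_{-k}). \tag{10}
$$
Let $\mathcal E$ be the event that every class average of the noise has absolute value at most $1/\log N$. Hoeffding's inequality gives $\mathbb P(\mathcal E)=1-o(1)$. On $\mathcal E$, linearity and symmetry show that at the end of the plain layers,
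$$
|z|,\ |y_0|,\ \tfrac12|y_1+y_{-1}|\le1/\log N. \tag{11}
$$

**Lemma C.2.** On $\mathcal E$ we have $|y_{\pm1}\mp a|\le\varepsilon$ throughout the $S_0$ layers. If $J=1$, then also $|y_0|\le\varepsilon$ throughout.

*Proof.* Fix the reduced trajectory. Each layer acts on it by a stochastic matrix on classes. So $y_1$ at any time is the expected initial value at the endpoint of a time-inhomogeneous walk started at $A_1$.

From a community class, this walk changes class with probability at most $\omega=e^{2\beta}\Lambda/r$ per step. From $A_k$ with $1\le k<J$, a move is toward $Z$ with conditional probability at most $\theta=e^{2\beta}/\Lambda$.

To leave $A_1\cup\dots\cup A_J$, the walk must either make at least $J$ moves from these classes or reach $Z$ within its first $J-1$ moves. The first event has probability at most $\omega S_0/J\le\varepsilon/8$, by Markov's inequality. For the second, give $Z$ level $0$ and $A_k$ level $k$. Then $(2\theta)^{\text{level}}$, stopped at $Z$, is a supermartingale during those moves. So the second event has probability at most $2\theta\le\varepsilon/8$.

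Thus $|y_1-a|\le\varepsilon/2+1/\log N\le\varepsilon$, and likewise for $y_{-1}$. If $J=1$, a walk started at $A_0$ leaves it with probability at most $\omega S_0\le\varepsilon/8$, which proves the last claim. ∎

### C.4 The bridge commits to a random sign

From now on, time $t$ counts attention layers. Let $t^*$ be the first time at which $|z|\ge z_0$. Each new value of $y_0$ is a convex combination of $y_0$ and $z$. So on $\mathcal E$ we have $|y_0|\le z_0$ up to and including time $t^*$.

**Lemma C.3.** With probability at least $1/5$, the event $\mathcal E$ holds, $t^*\le T$, and $z\ge z_0$ from time $t^*$ to the end of the attention layers.

*Proof.* **Expansion.** Consider the convex region and convex cone
$$
\Omega=\{|z|,|y_0|\le z_0,\ |y_{\pm1}\mp a|\le\varepsilon,\ |y_k|\le1\ \forall k\},\qquad
\mathcal K=\{\delta:-\nu\delta_Z\le\delta_k\le\delta_Z\ \forall k\}.
$$
For the score $\beta xy$, formula (3) at a bridge node reads
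$$
(DF\delta)_Z=\tfrac12(1+\beta V)\delta_Z+\tfrac12\mathbb E_w[(1+\beta z\zeta_j)\delta_j].
$$
As $z_0,\varepsilon,1/r\to0$, the variance $V$ tends to $2a^2/(2+\alpha)$ uniformly on $\Omega$. By (7), we may therefore assume that $\beta V\ge1+4\nu$ and $0\le1+\beta z\zeta_j\le2$ on $\Omega$. For $\delta\in\mathcal K$ this gives
$$(DF\delta)_Z\ge(1+\nu)\delta_Z.$$
A community node puts attention weight at most $C/r$ outside its own class. Hence (3) also gives
$$|(DF\delta)_k-\delta_k|\le(C/r)\|\delta\|_\infty\le\nu^2\delta_Z$$
for large $r_0$. Thus on $\Omega$ the derivative preserves $\mathcal K$ and multiplies the bridge coordinate by at least $1+\nu$. By integration along segments, the same holds for differences of two points of $\Omega$.

**Escape.** Let $\mathcal N\subseteq[-\sigma,\sigma]^n$ be the set of noise vectors for which $\mathcal E$ holds and $t^*>T$. Put $u=\sigma/N^2\ge N^{-3}$.

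Suppose that both $\eta$ and $\eta+u\mathbf1$ lie in $\mathcal N$. After the plain layers, their reduced trajectories differ by $u\mathbf1\in\mathcal K$. Both stay in $\Omega$ until time $T$, by Lemma C.2. Their bridge values then differ by at least $(1+\nu)^Tu\ge N$, which is impossible.

So $\mathcal N$ and $\mathcal N+u\mathbf1$ are disjoint. Translation by $u\mathbf1$ changes the noise law by at most $nu/(2\sigma)\le1/N$ in total variation. Hence $\mathbb P(\mathcal N)\le\frac12+o(1)$. By (10), the event
$$\mathcal E\cap\{t^*\le T,\ z(t^*)\ge z_0\}$$
has probability at least $\frac14-o(1)$.

**Persistence.** Suppose that $z\ge z_0$ and $y_0\ge-z_0$. The bridge's attention average $\mu$ is an exponentially tilted mean with parameter $\beta z$. A tilted mean increases with its parameter. To prove $\mu\ge z_0$, it therefore suffices to use parameter $\beta z_0$ and check
$$
\sum_{k=\pm1}e^{\beta z_0y_k}(y_k-z_0)+\alpha e^{\beta z_0y_0}(y_0-z_0)\ge0.
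$$
We have dropped the self-loop term, which is nonnegative. The left side is at least
$$
2a\sinh(\beta az_0)-2z_0\cosh(\beta az_0)-2\alpha z_0e^{\beta z_0^2}-O(\varepsilon)
=2(\beta a^2-1-\alpha)z_0+O(z_0^3)-O(\varepsilon).
$$
This is positive when $z_0$, and then $\varepsilon$, are small. Thus $z\ge z_0$ and $y_0\ge-z_0$ hold at the next layer as well. ∎

### C.5 Completing the proof

Let $r$ be the largest multiple of $2/\alpha$ not exceeding $\min\{c_2/\gamma,C_2T\}$. For small $\gamma_0$ and large $N$ we have $r\ge r_0$. Lemma C.1 gives $\gamma(\mathcal G)\ge\gamma$ and $\tau\le CN^{1/4}\le\sqrt n$. Also $J\le C(1+\gamma\log N)$, so $\Lambda^J\le Cn^{C\gamma}$. We work on the event of Lemma C.3.

**Part (a).** Each attention layer replaces $y_0$ by $y_0+\chi(z-y_0)$, where
$$\frac{e^{-2\beta}}{4r}\le\chi\le\frac{e^{2\beta}}r.$$
By (11), $y_0(t^*)\ge-e^{2\beta}\kappa z_0-o(1)$. At least $KT$ layers remain, and each multiplies $(z_0-y_0)_+$ by at most $1-\chi$. Taking $K\ge4e^{2\beta}(1+e^{2\beta})$, we obtain at the end
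$$
z_0-y_0\le z_0(1+e^{2\beta}\kappa)\exp(-e^{-2\beta}K\kappa/4)+o(1)\le z_0e^{-\kappa}+o(1).
$$
Since $\kappa\ge1/C_2$, this gives $y_0\ge c$. By (10), we also have $y_0\le-c$ with probability at least $1/5$. The true output is within $1/N$ of the reduced one, so every node of $A_0$ has variance bounded below by a positive constant. Finally,
$$\pi(A_0)\ge\frac{\alpha m}{3n}\ge c\,n^{-C\gamma}.$$
This proves (a).

**Part (b).** If $\gamma\le c/\log N$ with $c$ small, then $r=C_2T$, $J=1$ and $\kappa=1/C_2$. Lemma C.1 gives $\tau\le C$.

Put $U=y_1+y_{-1}+\alpha y_0$. The $\pi$-average of the true output at depth $S_0$ is $U/(2+\alpha)+o(1)$. Define
$$
I(z)=e^{\beta az}(z-a)+e^{-\beta az}(z+a),\qquad G(z)=2\cosh(\beta az)+\alpha.
$$
Let $\Delta$ denote the change over one attention layer. For a node of $A_k$, equation (1) gives
$$
2r\,\Delta y_k=\sum_{j}e^{\beta y_k(x_j-y_k)}(x_j-y_k)+O(1/r),
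$$
where the sum is over its at most two neighbors outside $A_k$, with current values $x_j$.

By Lemma C.2, we may substitute $y_{\pm1}=\pm a$ and $y_0=0$ at a cost of $O(\varepsilon)$. The two matching-edge terms then cancel. The same substitution applies to the bridge update, and we obtain
$$
2r\,\Delta U=e^{-\beta a^2}I(z)+\alpha z+O(\varepsilon),\qquad I(z)+\alpha z=-2G(z)\Delta z+O(\varepsilon).
$$
The implied constants do not depend on $K$ or $\varepsilon$. Eliminating $I(z)$,
$$
2r\,\Delta U=\alpha(1-e^{-\beta a^2})z-2e^{-\beta a^2}G(z)\Delta z+O(\varepsilon). \tag{12}
$$

The layers before $t^*$ contribute at least $-C'T$ to the sum of (12), where $C'$ is independent of $K$. From $t^*$ onward we have $z\ge z_0$. On $[0,1]$ the function $G$ is increasing, so $G(z)\Delta z\le\int_z^{z+\Delta z}G$. These integrals telescope to at most $\int_0^1G$. For small $\varepsilon$, it follows that
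$$
2r\,(U_{\rm end}-U_{\rm start})\ge\tfrac12\alpha(1-e^{-\beta a^2})z_0KT-C'T-2\int_0^1G\ \ge\ 2T,
$$
provided $K$ was chosen large enough. By (11), $U_{\rm end}\ge1/C_2-o(1)$.

By (10), the opposite inequality $U_{\rm end}\le-1/C_2+o(1)$ also has probability at least $1/5$. Hence $\operatorname{Var}(\bar h^{S_0})\ge c$. Plain layers preserve $\bar h$, and Jensen's inequality gives $\mathcal R_S\ge\operatorname{Var}(\bar h^S)$. This proves (b). ∎

## D Proofs of Lemma 1 and Theorem 3

### D.1 Proof of Lemma 1

Let $q=1/(12\beta)$, the exponent conjugate to $p$, and let $g(x)=2-|x|^2\in[1,2]$. We prove the one-layer inequality
$$
\frac{|DF_i(x)\delta|^p}{g(F_i(x))^{p-1}}\le\sum_jP_{ij}\frac{|\delta_j|^p}{g(x_j)^{p-1}}. \tag{13}
$$
The idea is that attention amplifies a perturbation in proportion to the local variance $V$, while averaging increases $g$ by a larger multiple of $V$.

Fix a unit vector $y$. Put
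$$r_*=1+\beta V,\qquad r_j=\frac{w_{ij}}{Q_{ij}}\,|y+(y\cdot\zeta_j)b_j|.$$
By (3), $y\cdot DF_i\delta\le\frac12r_*|\delta_i|+\frac12\sum_jQ_{ij}r_j|\delta_j|$. By Hölder's inequality, (13) follows once we show
$$
\tfrac12r_*^q\,g(x_i)+\tfrac12\sum_jQ_{ij}r_j^q\,g(x_j)\le g(F_i). \tag{14}
$$

Define
$$
k_j=(y\cdot\zeta_j)(y\cdot b_j)+\tfrac12(y\cdot\zeta_j)^2|b_j|^2,\qquad
\xi_j=(q-1)\log\frac{w_{ij}}{Q_{ij}}+qk_j.
$$
Since $|y+(y\cdot\zeta_j)b_j|^2=1+2k_j\le e^{2k_j}$, the sum in (14) is at most $\mathbb E_w[e^{\xi_j}g(x_j)]$.

We have $|k_j|\le(\beta+\beta^2)|\zeta_j|$. Subtracting $\nabla_2s(x_i,\mu)$ from $b_j$ in the first term of $k_j$ also gives $\mathbb E_wk_j\le(\beta+\beta^2/2)V$. Now $q\beta=1/12$ and $(q-1)\beta+q(\beta+\beta^2)\le1/6$. Together with Lemma A.1, these facts give
$$
\xi_j\le\tfrac13,\qquad|\xi_j-\xi_*|\le\tfrac16|\zeta_j|,\qquad\mathbb E_w\xi_j\le q\big(\beta+\tfrac32\beta^2\big)V\le\tfrac3{32}V,
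$$
for a number $\xi_*$ independent of $j$.

In particular, $\operatorname{Var}_w(\xi)\le V/36$ and $|\xi_j-\mathbb E_w\xi|\le1$. Using $e^t\le1+t+t^2$ for $t\le1$,
$$
\mathbb E_we^{\xi}\le e^{(3/32+1/36)V}\le e^{V/8}\le1+0.134V.
$$
The exponential is $e^{1/3}$-Lipschitz on $(-\infty,1/3]$, and $g$ is 2-Lipschitz on $B$. Hence
$$
\operatorname{Cov}_w(e^\xi,g)\le\frac{e^{1/3}\sqrt V}6\cdot2\sqrt V\le0.466V.
$$
Since $\mathbb E_wg(x_j)=g(\mu)-V\le2$, we conclude that
$$
\mathbb E_w[e^{\xi_j}g(x_j)]\le g(\mu)-V+0.268V+0.466V=g(\mu)-0.266V.
$$
Also $r_*^q\le e^{V/12}\le1+0.087V$, so $r_*^qg(x_i)\le g(x_i)+0.174V$. The left side of (14) is therefore at most $\frac12g(x_i)+\frac12g(\mu)$, which is at most $g(F_i)$ by concavity. This proves (13).

Now move the input along the segment from $x$ to $x'$. Every hidden state follows a Lipschitz curve. The maps $\phi_t$ do not increase its speed, and they do not decrease $g$. Iterating (13) gives, almost everywhere on the segment,
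$$|\dot h_i^S|^p\le2^{p-1}\sum_j(P^S)_{ij}|x_j-x_j'|^p.$$
Integration proves the lemma. ∎

### D.2 Proof of Theorem 3

**(a)** Let $v_j=(P^S)_{ij}$ and $\rho=\tau/n$, so that $\|v\|_2^2\le\rho$. By Cauchy–Schwarz and $2p\ge2$,
$$
\sum_jv_j|\delta_j|^p\le\|v\|_2\Big(\sum_j|\delta_j|^{2p}\Big)^{1/2}\le\sqrt\rho\,\|\delta\|_F^p.
$$
Projection onto $B$ is nonexpansive. By Lemma 1, the map $\eta\mapsto h_i^S$ is therefore $2\rho^{1/(2p)}$-Lipschitz. Both noise laws satisfy the Poincaré inequality $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$. Applying it to each output coordinate gives $\operatorname{Var}(h_i^S)\le4d\sigma^2\rho^{1/p}$.

For arbitrary independent entries and $\beta<1/24$, Lemma 1 and the Efron–Stein inequality give
$$
\operatorname{Var}(h_i^S)\le4d\sigma^2\sum_jv_j^{2/p}=4d\sigma^2\sum_jv_j\,v_j^{1-24\beta}\le4d\sigma^2\rho^{1-24\beta}.
$$
The last step is Jensen's inequality.

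**(b)** Take two disjoint cliques of size $m$ and one node $o$ adjacent to all other nodes. Give the cliques clean features $a$ and $-a$, where $0<a<1$, and give $o$ the feature $0$. Fix $S$. The entries of $P^S-2^{-S}I$ lie in $[0,1/m]$, so $\tau/n\to4^{-S}$ as $m\to\infty$.

On inputs constant on each clique, a layer is a map of three variables that depends smoothly on $1/m$. At $1/m=0$ it fixes the clique values and acts at $o$ by $z\mapsto\frac12z+\frac a2\tanh(\beta az)$. At the clean input, therefore,
$$
\frac{\partial h_o^S}{\partial h_o^0}\longrightarrow\Big(\frac{1+\beta a^2}2\Big)^S\qquad(m\to\infty).
$$
For fixed $m$, the network is Lipschitz and is smooth near the clean input. So $\operatorname{Var}(h_o^S)/\sigma^2\to|\nabla h_o^S|^2$ as $\sigma\to0$. The assumed bound then forces
$$\Big(\frac{1+\beta a^2}2\Big)^{2S}\le C\,4^{-\theta S}\qquad\text{for every }S.$$
Letting $S\to\infty$ and then $a\to1$ gives $\theta\le1-\log_2(1+\beta)$. ∎
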